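\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Dt}{\widetilde{\mathcal{D}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dstar}{d^{\star}_{\mathrm{TV}}}

\begin{document}
\title{A Short Proof of the Bounds on Optimal Flipping Attacks\\ against Fair Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who flips labels and sensitive attributes can steer a fairness-constrained learner to a model of the attacker's choice.
Jo, Sohn, and Lee gave lower and upper bounds on the total variation distance that such an attack requires.
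This note reproves their theorem, in full generality, from one identity for a $2\times 2$ determinant.
Because the determinant is monotone in each entry, the lower bound takes a single chain of inequalities, and label flips need no separate treatment.
Setting the same determinant to zero gives the upper bound.
\end{abstract}

\section{Introduction}\label{sec:1}
A fairness constraint is evaluated on the training data, so whoever can corrupt the data can make an unfair model satisfy it.
Chang et al.~\cite{Chang} demonstrated experimentally that fair learners are vulnerable to poisoning.
Jo, Sohn, and Lee~\cite{JSL} then asked how much corruption is needed to make such a learner return a prescribed model.
Their main theorem bounds this cost from both sides, and determines it when the target is the unique unconstrained risk minimizer.

Most of the work in their proof goes into the lower bound, where the attacker may change labels as well as sensitive attributes.
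They describe an attack by eight probability differences and redistribute four of them among the others, with weights that depend on the poisoned distribution.
This in effect replaces the attack by one that changes only sensitive attributes.
They check that the replacement costs no more, derive four identities to show that it preserves fairness, and minimize a piecewise linear function in four cases.

In this note, we show that the replacement is unnecessary.
A model is fair exactly when a certain determinant $ps-qr$ vanishes.
Suppose that $ps>qr$, and that the attacker spends $u$ on the points that the model rejects and $v$ on those that it accepts, where $u\le p$ and $v\le s$.
Whatever is flipped, the new determinant is at least $(p-u)(s-v)-(q+v)(r+u)$.
The terms in $uv$ cancel, and both bounds can be read off from the affine function that remains.
The proof relies on no result of~\cite{JSL} or of the other works cited below.

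\section{Related Work}\label{sec:2}
\subsection{Learning Fair Classifiers}
Equal opportunity~\cite{Hardt} and demographic parity~\cite{Feldman} are both independence conditions on a $2\times2$ table, and the cost of making such a table independent has been studied in several forms.
Kamiran and Calders~\cite{KC} solve a linear equation to find how many labels must change to equalize the positive rates of two groups.
Godinot et al.~\cite[Prop.~1]{Godinot} bound the number of predictions that must change for a model to pass a parity audit.
In both settings the group sizes stay fixed, whereas a flipping attack can alter them.
\c{C}elik et al.~\cite[Thm.~2]{Celik} compute the Wasserstein distance, for the Hamming metric, from a $2\times 2$ probability table to the independent tables.
That is a different optimization problem, but a determinant divided by a marginal also appears in four of the eight cases of its solution.

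\subsection{Data Poisoning Attacks and Defenses}
Poisoning attacks on fairness were designed in~\cite{Chang,Solans}, and learners that tolerate corrupted sensitive attributes in~\cite{Celis,Wang}.
In particular, Wang et al.~\cite[Thm.~1]{Wang} bound the true fairness violation by the total variation distance between the clean and noisy distributions of each group.

The closest work is~\cite{JSL}, which contains the only earlier proof of Thm.~\ref{thm:1} that we know.
The formulation, the theorem, and its corollary are due to its authors.
So is the two-stage strategy for the upper bound: make the target the risk minimizer, and then make it fair by flipping sensitive attributes.
The linear equation~\eqref{eq:line} also occurs, in other notation, at the end of their reduction.
Our contribution is the monotonicity argument that removes this reduction.
We also replace their four density formulas by a single family of attacks, which covers tables with zero entries as well (Remark~\ref{rmk:1}).

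\section{Problem Formulation}\label{sec:3}
The setting is that of~\cite{JSL}.

\subsection{Data distribution}
The clean distribution $\D$ is the law of a feature vector $X\in\mathbb{R}^n$, a label $Y\in\{0,1\}$, and a sensitive attribute $Z\in\{0,1\}$.
Given any of the four events $\{Y=y,Z=z\}$, the vector $X$ is assumed to have a Lebesgue density.
Conditioning presupposes that these events have positive probability (but see Remark~\ref{rmk:1}), and the assumption then says that the marginal $\D_X$ is absolutely continuous.
We write $f(x,y,z)$ for the joint density.

\subsection{Learning a model with fairness constraints}
Let $\mathcal{H}$ be any class of measurable maps $h\colon\mathbb{R}^n\to\{0,1\}$.
The risk of $h$ on $\D$ is $\Pr_{\D}(h(X)\ne Y)$.

\begin{definition}\label{def:1}
The \emph{table} of $h$ on $\D$ is the quadruple $(p,q,r,s)$ given by
\begin{align*}
p&={\textstyle\Pr_{\D}}(h(X)=0,Y=1,Z=0), & q&={\textstyle\Pr_{\D}}(h(X)=1,Y=1,Z=0),\\
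r&={\textstyle\Pr_{\D}}(h(X)=0,Y=1,Z=1), & s&={\textstyle\Pr_{\D}}(h(X)=1,Y=1,Z=1).
\end{align*}
We call $h$ \emph{perfectly fair} on $\D$ if it satisfies equal opportunity, meaning that the true positive rates $q/(p+q)$ and $s/(r+s)$ agree. Equivalently, $ps=qr$.
\end{definition}

\textbf{Learner:}
The learner minimizes the risk over the perfectly fair models in $\mathcal{H}$, and $\mathcal{A}_0(\D)$ is the set of its solutions.
The set of risk minimizers over all of $\mathcal{H}$ is $\mathcal{A}_1(\D)$.

\subsection{Flipping attacks}
A flipping attack may change $Y$ and $Z$ but keeps the law of $X$.
Thus the search space $\mathcal{S}$ consists of the distributions $\D'$ with $\D'_X=\D_X$ that give positive probability to each event $\{Y=y,Z=z\}$.
The conditional densities required in~\cite{JSL} then exist automatically.
If $\D'$ has joint density $f'$, the cost of the attack is
\[
\dtv(\D,\D')=\frac12\sum_{y,z}\int_{\mathbb{R}^n}|f(x,y,z)-f'(x,y,z)|\,dx .
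\]

\textbf{Attacker:}
The attacker wants a target $h\in\mathcal{H}$ to be the learner's only solution.
With $\inf\emptyset=+\infty$, put
\[
\Lambda_i(h)=\{\D'\in\mathcal{S}\colon \mathcal{A}_i(\D')=\{h\}\}\quad(i=0,1),
\qquad
\dstar(h)=\inf_{\D'\in\Lambda_0(h)}\dtv(\D,\D').
\]

\section{Main Results}\label{sec:4}
\begin{theorem}[{Jo, Sohn, and Lee~\cite[Thm.~1]{JSL}}]\label{thm:1}
For every $h\in\mathcal{H}$,
\[
C(h,\D)\le\dstar(h)\le\inf_{\Dt\in\Lambda_1(h)}\Big(\dtv(\D,\Dt)+C(h,\Dt)\Big),
\]
where, for a distribution on which $h$ has table $(p,q,r,s)$,
\[
C(h,\,\cdot\,)=\frac{|ps-qr|}{\max\{p+r,\;q+s\}} .
\]
\end{theorem}

\begin{proof}
Sec.~\ref{sec:4:a} proves the first inequality, and Sec.~\ref{sec:4:b} the second.
\end{proof}

\begin{corollary}[{\cite[Cor.~1]{JSL}}]\label{cor:1}
If $\mathcal{A}_1(\D)=\{h\}$, then $\dstar(h)=C(h,\D)$.
\end{corollary}

\begin{proof}
Take $\Dt=\D$ in Thm.~\ref{thm:1}.
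\end{proof}

Both halves of the theorem rest on the identity
\begin{equation}\label{eq:id}
(p-u)(s-v)-(q+v)(r+u)=(ps-qr)-(q+s)u-(p+r)v .
\end{equation}
In each half we may assume that the table we start from has $ps\ge qr$.
Indeed, renaming $Z$ as $1-Z$ in every distribution reverses the sign of $ps-qr$, and does not affect $C$, fairness, risks, or distances.

\subsection{Lower bound on $\dstar(h)$}\label{sec:4:a}
The model $h$ is perfectly fair on every $\D'\in\Lambda_0(h)$, so the next lemma gives $\dstar(h)\ge C(h,\D)$.
Its statement is that of~\cite[Lem.~1]{JSL}.

\begin{lemma}\label{lem:1}
If $h$ is perfectly fair on $\D'\in\mathcal{S}$, then $\dtv(\D,\D')\ge C(h,\D)$.
\end{lemma}

\begin{proof}
Let $(p,q,r,s)$ and $(p',q',r',s')$ be the tables of $h$ on $\D$ and $\D'$, with $ps\ge qr$.
Write $\dtv(\D,\D')=u+v$, where $u$ and $v$ are the contributions of the regions $\{h=0\}$ and $\{h=1\}$.
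Since $\D'_X=\D_X$, the function $f-f'$ has total mass zero on $\{h=0\}\times\{0,1\}^2$, so its positive and negative parts there each have mass $u$.
The same holds for $\{h=1\}$ and $v$.
Hence
\[
|p'-p|,\ |r'-r|\le u
\qquad\text{and}\qquad
|q'-q|,\ |s'-s|\le v .
\]
Put $M=\max\{p+r,q+s\}$ and $C=C(h,\D)$, and suppose that $u+v<C$.
As $C\le ps/M\le\min\{p,s\}$, both $p-u$ and $s-v$ are positive.
Therefore
\[
p's'-q'r'\ \ge\ (p-u)(s-v)-(q+v)(r+u)\ \overset{\eqref{eq:id}}{\ge}\ M\,(C-u-v)\ >\ 0,
\]
contradicting the fairness of $h$ on $\D'$.
\end{proof}

\subsection{Upper bound on $\dstar(h)$}\label{sec:4:b}
The table $(p-u,q+v,r+u,s-v)$ used above for comparison can be produced by flipping $Z$ alone.

\begin{proposition}\label{prop:1}
For every $\Dt\in\Lambda_1(h)$ and $\varepsilon>0$, some $\D'\in\Lambda_0(h)$ satisfies $\dtv(\Dt,\D')\le C(h,\Dt)+\varepsilon$.
\end{proposition}

\begin{proof}
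Let $(p,q,r,s)$ be the table of $h$ on $\Dt$.
If $ps=qr$, take $\D'=\Dt$.
Otherwise assume $ps>qr$, so that $p,s>0$.
The line
\begin{equation}\label{eq:line}
(q+s)u+(p+r)v=ps-qr
\end{equation}
has two positive intercepts, the smaller of which is $C(h,\Dt)$.
So it contains a point with $u,v>0$ and $u+v\le C(h,\Dt)+\varepsilon$.
By~\eqref{eq:line}, $su+pv\le ps$, and hence $u<p$ and $v<s$.

Draw $(X,Y,Z)$ from $\Dt$.
Flip $Z$ with probability $u/p$ if $(h(X),Y,Z)=(0,1,0)$, and with probability $v/s$ if $(h(X),Y,Z)=(1,1,1)$.
Let $\D'$ be the law of the result.
It lies in $\mathcal{S}$, because $X$ is unchanged and both flip probabilities are less than $1$.
A flip occurs with probability $u+v$, so $\dtv(\Dt,\D')\le u+v$.

The table of $h$ on $\D'$ is $(p-u,q+v,r+u,s-v)$, so $h$ is perfectly fair on $\D'$ by~\eqref{eq:id} and~\eqref{eq:line}.
Since $(X,Y)$ is unchanged, so is every risk, and $h$ is still the unique risk minimizer in $\mathcal{H}$.
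Thus $\mathcal{A}_0(\D')=\{h\}$.
\end{proof}

By the triangle inequality,
\[
\dstar(h)\le\dtv(\D,\D')\le\dtv(\D,\Dt)+C(h,\Dt)+\varepsilon .
\]
Letting $\varepsilon\to0$ and taking the infimum over $\Dt\in\Lambda_1(h)$ completes the proof of Thm.~\ref{thm:1}.

\begin{remark}[Connection with the attack in~\cite{JSL}]\label{rmk:1}
The attack $\mathrm{Fair}_h(\Dt)$ of Jo, Sohn, and Lee corresponds to the smaller intercept of~\eqref{eq:line}.
If all four entries of the table are positive, then $su+pv<ps$ at that point, and the proof above works with $\varepsilon=0$.
If $r=0$, $s>0$, and $p>q+s$, however, that point is $(0,s)$.
The attack then empties the event $\{Y=1,Z=1\}$ and leaves one true positive rate undefined.
The only purpose of $\varepsilon$ is to avoid such cases.
One may instead admit events of probability zero, reading fairness as $ps=qr$ and setting $C=0$ for the zero table.
Both proofs remain valid under that convention, and $\varepsilon=0$ is then always allowed.
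\end{remark}

\section{Conclusion}\label{sec:5}
We derived both bounds of Jo, Sohn, and Lee from the identity~\eqref{eq:id}.
The lower bound uses only how far each entry of the table can move, and not where the mass goes, which is why label flips require no additional work.
The bounds themselves are unchanged, and we do not address the problem, raised in~\cite{JSL}, of tightening them for a general target.

\appendix
\section{Extension to Demographic Parity}\label{sec:A}
Theorem~2 of~\cite{JSL} is the analogue of Thm.~\ref{thm:1} for demographic parity, obtained by deleting the condition $Y=1$ from the table in Def.~\ref{def:1}.
Fairness is again equivalent to $ps=qr$.
The proof of Lem.~\ref{lem:1} applies verbatim, since the events defining $p$ and $r$ still lie in $\{h=0\}$, and those defining $q$ and $s$ in $\{h=1\}$.
In the proof of Prop.~\ref{prop:1}, flip $Z$ with probability $u/p$ if $(h(X),Z)=(0,0)$ and with probability $v/s$ if $(h(X),Z)=(1,1)$.
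Nothing else changes.

\end{document}
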